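\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\support}{support}
\DeclareMathOperator{\KlmApprox}{KolmogorovApprox}
\DeclareMathOperator{\Balance}{Balance}

\title{A pigeonhole proof for optimal Kolmogorov approximation of discrete random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Fried and Weiss showed how to approximate a random variable with $n$ values by one with at most $m$ values, optimally in the Kolmogorov distance, in $O(n^2m)$ time and $O(n^2)$ memory. We give a short, self-contained proof of their theorem. Cut the line into $m+1$ cells, and keep extending the lightest cell by one support point until the last cell is a lightest one. By the pigeonhole principle, no move creates an error larger than the optimum. The argument establishes the optimality of the original algorithm, and is itself an algorithm that needs $O(nm\log(m+1))$ time and $O(n)$ memory on a sorted table.
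\end{abstract}

\section{Introduction}

A discrete distribution is often stored as a table of values and probabilities. When the table is too long, one wants a shorter table that gives nearly the same answer to every query of the form $P(X\le t)$. This paper concerns the theorem of Cohen, Fried and Weiss~\cite{CFW} that the best table of a prescribed length can be found efficiently.

The error made in replacing $X$ by $Y$ is their Kolmogorov distance,
\[
d_K(X,Y)=\sup_t|F_X(t)-F_Y(t)|,\qquad\text{where } F_X(t)=P(X\le t).
\]
The length of the table of $Y$ is the size of $\support(Y)$, the set of values that $Y$ takes with positive probability. All random variables below are real and take finitely many values.

\begin{definition}
An \emph{optimal $m$-approximation} of $X$ is a minimizer of $d_K(X,Y)$ over all random variables $Y$ with $|\support(Y)|\le m$.
\end{definition}

The values of $Y$ need not be values of $X$. The main result of~\cite{CFW} (Theorems 11 and 12 there) is that an algorithm called $\KlmApprox$ computes an optimal $m$-approximation in $O(n^2m)$ time and $O(n^2)$ memory, where $n=|\support(X)|$. Our contribution is a simpler proof. It consists of a pigeonhole lower bound, an upper bound by random rounding, and one loop invariant that makes the two bounds meet. It uses no outside result.

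Section~\ref{sec:related} compares the proof with earlier ones and credits its ingredients. Section~\ref{sec:alg} contains the entire proof, Section~\ref{sec:example} traces an example, and Section~\ref{sec:discussion} records a consequence and a question.

\section{Related work}\label{sec:related}

The proof in~\cite{CFW} first moves an arbitrary competitor onto $\support(X)$. It then solves the problem for each fixed support, by a case analysis for the lower bound and an induction for the upper bound. Finally, it selects the support with an algorithm for bottleneck paths that have a bounded number of edges. We keep two objects from that paper: the weights $w_k$, and the distribution built from them, which we describe by a coin toss. We need neither the reduction to $\support(X)$ nor optimality for a fixed support, and our algorithm involves no graph.

The later work of Cohen and Weiss~\cite{CW} and of Cohen, Grinshpoun and Weiss~\cite{CGWpre,CGW} gives further algorithms and also treats one-sided approximation. The method, as presented in~\cite{CGWpre}, has three parts. A greedy procedure is shown to minimize the support for a given error, the optimal error is shown to lie among $O(n^2)$ candidates, and the candidates are searched by repeated calls to the procedure. The fastest variant is reported to take $O(n\log n)$ time, which is better than our bound for large $m$. Our proof has no auxiliary problem for a given error, no candidate set and no outer search. Berger and Xu~\cite{BX} characterize the best finitely supported Kolmogorov approximations of an arbitrary compactly supported distribution; their subject is existence and structure rather than running time.

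Our loop comes from the literature on partitioning a sequence into consecutive blocks. Shifting cuts in one direction goes back at least to Perl and Schach~\cite{PS}; see also Manne and S{\o}revik~\cite{MS}. The bidding algorithm of P{\i}nar and Aykanat~\cite{PA} advances cuts while raising a lower bound on the optimum. Closest to our loop is the algorithm of B\'ar\'any and Grinberg~\cite{BG}, adapted to fair division by Suksompong~\cite{Suk}, in which a lightest block takes one element from a neighbor. That move, the tie-breaking rule that makes it possible, and the way we count moves all appear in~\cite{BG}, where the aim is to make the block sums nearly equal. What we add is the link to the Kolmogorov distance: the load of the lightest cell is a lower bound for every competitor, and it is also exactly the weight that the move creates.

\section{A balancing algorithm and its optimality}\label{sec:alg}

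Fix $X$ with support $\{x_1<\dots<x_n\}$ and an integer $1\le m\le n$. A \emph{configuration} $s$ is a sequence $s_1\le\dots\le s_m$ of points of $\support(X)$, called \emph{markers}. Markers may coincide. With $s_0=-\infty$ and $s_{m+1}=\infty$, they determine $m+1$ disjoint, possibly empty, \emph{cells} $(s_k,s_{k+1}]$, $0\le k\le m$. Let $e_k$ count the finite ends of cell $k$, so that $e_0=e_m=1$ and $e_k=2$ otherwise.

\begin{definition}\label{def:load}
The \emph{load} and the \emph{weight} of cell $k$ are, respectively,
\[
\ell_k=\frac{P(s_k<X\le s_{k+1})}{e_k}
\qquad\text{and}\qquad
w_k=\frac{P(s_k<X<s_{k+1})}{e_k}.
\]
Let $\varepsilon(s)=\max_k w_k$, and let $\lambda$ be the maximum of $\min_k\ell_k$ over all configurations.
\end{definition}

Step 1 shows that no approximation has error below $\lambda$. Step 2 turns any configuration $s$ into an approximation with error at most $\varepsilon(s)$. Step 3 finds a configuration with $\varepsilon(s)\le\lambda$.

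\subsection*{Step 1: Bounding the error of every competitor from below}

\begin{lemma}\label{lem:lower}
If $|\support(Y)|\le m$ then $\lambda\le d_K(X,Y)$.
\end{lemma}

\begin{proof}
In any configuration, one of the $m+1$ cells, say cell $k$, contains no value of $Y$. Thus $F_Y(s_k)=F_Y(s_{k+1})$. Since $D=F_X-F_Y$ vanishes at $\pm\infty$,
\[
e_k\ell_k=F_X(s_{k+1})-F_X(s_k)=D(s_{k+1})-D(s_k)\le e_k\,d_K(X,Y).
\]
So every configuration has a load that is at most $d_K(X,Y)$.
\end{proof}

\subsection*{Step 2: Rounding $X$ to the markers}

\begin{definition}\label{def:round}
If $X$ falls on a marker, let $X_s=X$. If $s_k<X<s_{k+1}$, let $X_s$ be one of the $e_k$ finite ends of cell $k$, chosen uniformly at random.
\end{definition}

The variable $X_s$ has at most $m$ values. Each of them keeps its own probability and receives $w_k$ from every cell $k$ of which it is an end.

\begin{lemma}\label{lem:upper}
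$d_K(X,X_s)\le\varepsilon(s)$.
\end{lemma}

\begin{proof}
Given $t\in\mathbb{R}$, take $k$ with $s_k\le t<s_{k+1}$, and write
\[
F_{X_s}(t)-F_X(t)=P(X_s\le t<X)-P(X\le t<X_s).
\]
The first event requires $X$ to be rounded from $(s_k,s_{k+1})$ down to $s_k$. The second requires it to be rounded from there up to $s_{k+1}$. Both probabilities therefore lie in $[0,w_k]$, so they differ by at most $w_k$.
\end{proof}

\subsection*{Step 3: Moving the markers until the bounds meet}

\begin{algorithm}[H]
\DontPrintSemicolon
Place all $m$ markers at $x_1$.\;
Let $k\in\{0,\dots,m\}$ be the largest index at which the load $\ell_k$ is minimal.\;
If $k<m$, move $s_{k+1}$ to the next larger point of $\support(X)$ and go to line 2.\;
Return the distribution of $X_s$.\;
\caption{$\Balance(X,m)$}
\end{algorithm}

\begin{lemma}\label{lem:loop}
$\Balance$ stops after at most $m(n-1)$ moves, at a configuration $s$ with $\varepsilon(s)\le\lambda$.
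\end{lemma}

\begin{proof}
If line 2 selects $k<m$ then $\ell_{k+1}>\ell_k\ge0$, so $(s_{k+1},s_{k+2}]$ contains a point of $\support(X)$. Hence the move is possible and keeps the markers in order. Each marker moves at most $n-1$ times.

We claim that $w_0,\dots,w_{m-1}\le\lambda$ throughout. At the start these weights are zero. When $s_{k+1}$ moves, \emph{the new $w_k$ equals the old $\ell_k$}, because no support point lies strictly between the old and new positions of the marker. That load was minimal, so it is at most $\lambda$. The weight $w_{k+1}$ does not grow and the other weights do not change, which proves the claim.

At the end $\ell_m$ is minimal, so also $w_m=\ell_m\le\lambda$.
\end{proof}

We now recall the algorithm of~\cite{CFW} in our notation. Coinciding markers only contribute cells of weight zero, so $\varepsilon(s)$ and the distribution of $X_s$ depend only on the set $S=\{s_1,\dots,s_m\}$. They are precisely the number $\varepsilon(X,S)$ and the distribution of Definitions 4 and 6 in~\cite{CFW}. $\KlmApprox$ chooses a nonempty set $S\subseteq\support(X)$ of size at most $m$ that minimizes this number, and outputs this distribution. In other words, it returns $X_s$ for a configuration $s$ that minimizes $\varepsilon(s)$.

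\begin{theorem}\label{thm:main}
Both $\Balance(X,m)$ and $\KlmApprox(X,m)$ return an optimal $m$-approximation of $X$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loop}, the inequality $\varepsilon(s)\le\lambda$ holds for the final configuration of $\Balance$, and hence for every minimizer of $\varepsilon$. In either case, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\begin{equation}\label{eq:chain}
d_K(X,X_s)\le\varepsilon(s)\le\lambda\le d_K(X,Y)
\end{equation}
for every $Y$ with at most $m$ values.
\end{proof}

For the complexity, we count arithmetic operations and comparisons at unit cost and take the table of $X$ to be sorted. Sorting it would add $O(n\log n)$ time, which is within $O(n^2m)$.

\begin{theorem}\label{thm:cost}
$\Balance(X,m)$ needs $O(n)$ memory and $O(nm^2)\subseteq O(n^2m)$ time. With a binary heap the time is $O(nm\log(m+1))$.
\end{theorem}

\begin{proof}
Store $F_X(x_1),\dots,F_X(x_n)$ and the indices of the markers. Each load or weight then costs $O(1)$ time, and the output costs $O(m)$. By Lemma~\ref{lem:loop}, line 2 runs at most $nm$ times, and a scan of the loads takes $O(m)$ time. A move changes only two loads, so a heap ordered lexicographically by $(\ell_k,-k)$ replaces the scan by $O(\log(m+1))$ operations.
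\end{proof}

This completes the proof that an optimal $m$-approximation can be computed within the bounds of~\cite{CFW}.

\paragraph{The cost of the original implementation.}
Although it is not needed above, we also verify those bounds for $\KlmApprox$ itself, by the standard argument indicated in~\cite{CFW}. That algorithm views a set $S$ as an increasing path from $-\infty$ to $\infty$ with at most $m$ inner vertices, all in $\support(X)$. Each pair $a<b$ with at least one finite end is an edge, whose weight $w(a,b)$ is $P(a<X<b)$ divided by the number of its finite ends. Let $B_j(b)$ be the least possible maximal weight of a path from $-\infty$ to $b$ with at most $j$ edges. Then $B_0$ is $0$ at $-\infty$ and infinite elsewhere, and splitting off the last edge gives
\[
B_j(b)=\min\Bigl\{B_{j-1}(b),\ \min_{\text{edges }(a,b)}\max\{B_{j-1}(a),w(a,b)\}\Bigr\}.
\]
Computing $B_{m+1}(\infty)$ and tracing back a path takes $O(n^2m)$ time and $O(n^2)$ memory.

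\section{A worked example}\label{sec:example}

Let $m=2$, and let $X$ take the values $1,\dots,6$ with probabilities $0.1,\,0.3,\,0.1,\,0.2,\,0.2,\,0.1$. Table~\ref{tab:run} shows the run of $\Balance$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$(s_1,s_2)$ & $\ell_0$ & $\ell_1$ & $\ell_2$ & $w_0$ & $w_1$ & $w_2$\\
\midrule
$(1,1)$ & 0.10 & \textbf{0} & 0.90 & 0 & 0 & 0.90\\
$(1,2)$ & \textbf{0.10} & 0.15 & 0.60 & 0 & 0 & 0.60\\
$(2,2)$ & 0.40 & \textbf{0} & 0.60 & 0.10 & 0 & 0.60\\
$(2,3)$ & 0.40 & \textbf{0.05} & 0.50 & 0.10 & 0 & 0.50\\
$(2,4)$ & 0.40 & \textbf{0.15} & 0.30 & 0.10 & 0.05 & 0.30\\
$(2,5)$ & 0.40 & 0.25 & \textbf{0.10} & 0.10 & 0.15 & 0.10\\
\bottomrule
\end{tabular}
\caption{The minimal load of each configuration is in bold. After a move, it reappears as the weight of the same cell.}
\label{tab:run}
\end{table}

The output takes the values $2$ and $5$ with probabilities $0.55$ and $0.45$, and its distance from $X$ is $0.15$. The fifth row certifies that this is optimal. Any variable with two values misses one of the cells $(-\infty,2]$, $(2,4]$, $(4,\infty)$, and all three have load at least $0.15$.

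\section{Discussion and future work}\label{sec:discussion}

Taking $Y=X_s$ in~\eqref{eq:chain}, for a minimizer $s$ of $\varepsilon$, makes all the inequalities equalities:
\[
\min_{|\support(Y)|\le m}d_K(X,Y)\;=\;\min_s\max_k w_k\;=\;\max_s\min_k\ell_k .
\]
The first equality is the content of~\cite{CFW}. The second is a form of the classical duality between covering and packing on a line. It shows that optimality always has a certificate like the one in the example: $m$ markers whose loads can be checked with $m$ evaluations of $F_X$.

The running time of $\Balance$ comes from advancing markers one support point at a time. We leave open whether longer moves can give near-linear time for all $m$ with an equally short proof.

\end{document}
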